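# Approximating Opinion Dynamics with Two-Layer Kolmogorov–Arnold Networks: Covering Designs and Worst-Case Error Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer B-spline Kolmogorov–Arnold networks (KANs) have been proposed for learning the opinion dynamics of $d$ agents. We study how fast they can converge as the grid size $G$ grows, for fixed width $N$, fixed degree and $d\ge4$. The error is measured in $L^2([0,1]^d)$, in the worst case over influence functions with values in $[1,2]$, Hölder exponent $\alpha\le1$ and Hölder constant $\lambda\ge1$.

For the normalized model, the best order $s$ in an estimate $C\lambda G^{-s}$ valid for all $\lambda$ is $\alpha/(d-1)$. This holds at every width and with unrestricted coefficients, whereas three layers attain the order $\alpha$. For the symmetric model and uniformly bounded outer splines, the best such order is $\alpha/\rho$, where $\rho$ is the least $r$ such that $N$ graphs of rank at most $r$ cover the complete graph on the agents. (The construction excludes the case $\rho=2$, $\alpha>1/2$.) At the Kolmogorov width $N=2d+1$, $\rho$ is of order $\sqrt d$. With unrestricted coefficients, the symmetric model admits the order $\alpha$ if and only if $N\ge\binom d2$. Finally, for $\lambda=1$, $\alpha<1/2$, bounded outer splines and $2\le N\le2^d$, the best order for the normalized model is $(\log N)/d$, up to factors depending only on $\alpha$.

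## 1. Introduction

Systems of interacting agents are a natural test for the data-driven discovery of dynamics. Their state space has as many dimensions as there are agents, yet the governing function is determined by a single univariate influence function. Estimators built on the known form of the interaction converge at rates that do not depend on this dimension [11]. It is less clear whether a general-purpose network can do the same.

Hu, Tian and Guo [5] combine linear multistep methods (LMMs) with two-layer B-spline KANs. Following [2], they bound the error of the learned field by a discretization term plus the approximation error of the network. For Hölder targets they state an upper bound of order $\lambda N(L_Gd+1)G^{-\alpha}$, where $L_G$ is a Lipschitz constant of the approximating splines. They also derive a uniform-norm lower bound of order $(G\log G)^{-\alpha/d}$ from the VC-dimension. They then train networks of shape $[d,2d+1,d]$ on a normalized opinion model with up to 400 agents. Neither bound decides which order is possible for such models. The first leaves $L_G$ uncontrolled, and the second concerns all Hölder functions of $d$ variables.

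Other work leaves the same gap. Dimension-free rates are known for targets that have a smooth representation of the same shape as the network [9, 10], and for networks matched to a compositional target [14]. Ni et al. [16] prove a curse of dimensionality for spline KANs of any depth, again over a full $d$-variate smoothness ball. Such shattering arguments give only a univariate exponent for opinion dynamics, because the family of targets has the metric entropy of a univariate class. Closest in spirit to our first lower bound is the work of Elbrächter and Petersen [3]. They separate compositional from superpositional approximation with specially constructed functions whose many signs are determined by few parameters.

We show that two-layer KANs lose the univariate order on the standard opinion models [15], and we quantify the loss. In the table, $\rho$ is the covering rank of Definition 2.3, which is of order $d/\sqrt N$ for $N\le\binom d2$.

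| Model | Outer splines | Estimate | Best order $s$ | Theorems |
|---|---|---|---|---|
| normalized | arbitrary | $C\lambda G^{-s}$, all $\lambda\ge1$ | $\alpha/(d-1)$ | 3.1, 4.1 |
| symmetric | bounded | $C\lambda G^{-s}$, all $\lambda\ge1$ | $\alpha/\rho$ (only $s\le\alpha/\rho$ if $\rho=2$, $\alpha>\frac12$) | 3.1, 4.2 |
| symmetric | arbitrary | $CG^{-s}$, $\lambda=1$ | $\alpha$ if $N\ge\binom d2$, strictly less otherwise | 3.1, 4.3 |
| normalized | bounded | $CG^{-s}$, $\lambda=1$ | $\Theta_\alpha((\log N)/d)$ if $\alpha<\frac12$, $2\le N\le2^d$ | 3.2, 4.4 |

These results are asymptotic in $G$, with constants that depend on $d$ and $N$. They concern the whole cube and the worst continuous influence function. They do not address the error along one trajectory, or the indicator influence function used in the experiments of [5].

The main step is a reduction to a first layer that does not depend on the target. It uses a product set on which each opinion takes few values while the differences of opinions remain uniformly distributed. Several other ingredients are borrowed. Storing an address in a hidden node goes back to Kolmogorov [7] and Kůrková [8], and sparse grids to Smolyak [17]. Maiorov [12] used sign-pattern counting for $L^2$ lower bounds. The sampling argument in Theorem 4.3 is adapted from the bound of Katz and Trevisan [6] for locally decodable codes.

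Section 2 introduces the networks and the two models. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 applies them to the architectures of [5].

## 2. B-Spline KANs and opinion dynamics

### 2.1. B-Spline KANs framework

We use the following notation.

- Throughout, $d\ge4$, $k\ge1$, $0<\alpha\le1$ and $[d]=\{1,\dots,d\}$.
- A *spline* is a linear combination of the $G+k$ B-splines of degree $k$ on the uniform partition of $[0,1]$ into $G$ intervals, extended by $k$ equally spaced knots on each side. It is a polynomial on each of $Q:=G+2k+2$ fixed intervals that partition $\mathbb R$.
- A two-layer KAN of shape $[d,N,d]$ is a map $\boldsymbol u$ with components
$$u_i(\boldsymbol x)=\sum_{n=1}^Ng_{in}(z_n(\boldsymbol x)),\qquad z_n(\boldsymbol x)=\sum_{l=1}^d\psi_{nl}(x_l),$$
where all $g_{in}$ and $\psi_{nl}$ are splines. Giving a hidden node another grid interval changes nothing, since $z_n$ can be rescaled.
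- For $2\le B\le\infty$, $\mathcal{NN}_B$ is the set of these networks with $\sup|g_{in}|\le B$ for all $i,n$. Thus $B=\infty$ imposes no restriction.
- $\|\cdot\|$ is the norm of $L^2([0,1]^d;\mathbb R^d)$. Positive constants $c,C$ may depend on $d,N,k,\alpha$, and on $B$ when it is finite. They never depend on $G$ or $\lambda$.

We need three known facts.

**Lemma 2.1** (Quasi-interpolation [1]). *For bounded $v:[0,1)\to\mathbb R$ there is a spline $\mathcal Sv$ with $\sup_{\mathbb R}|\mathcal Sv|\le\sup|v|$ such that, for each $t\in[0,1]$, $\mathcal Sv(t)$ is a convex combination of values $v(s)$ with $|s-t|\le(k+1)/G$.*

Indeed, one takes as the coefficient of each B-spline a value of $v$ on its support.

**Lemma 2.2** (Sign patterns [18, 4]). *A list of $s$ real polynomials of degree at most $D\ge1$ in $v$ variables takes at most $(22Ds)^v$ sign vectors in $\{-,0,+\}^s$.*

**Lemma 2.3** (Bounded differences [13]). *Let $H$ be a function of $n$ independent random variables that changes by at most $1$ when one of them is changed. Then $\mathbb P(H\le\mathbb EH-t)\le\exp(-2t^2/n)$ for $t\ge0$.*

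### 2.2. Opinion dynamics: notation and concepts

**Definition 2.1** (Opinion models). For $\lambda\ge1$, let $\mathcal H_\lambda$ be the set of $\phi:[0,1]\to[1,2]$ with $|\phi(s)-\phi(t)|\le\lambda|s-t|^\alpha$. The normalized and symmetric models are $\dot{\boldsymbol x}=\boldsymbol f(\boldsymbol x)$ with
$$f_i^{\rm nor}(\boldsymbol x)=\frac{\sum_{j=1}^d\phi(|x_j-x_i|)(x_j-x_i)}{\sum_{j=1}^d\phi(|x_j-x_i|)},\qquad f_i^{\rm sym}(\boldsymbol x)=\frac1d\sum_{j=1}^d\phi(|x_j-x_i|)(x_j-x_i).$$

**Definition 2.2** (Approximation errors). For either model, put
$$\mathcal E_B(\lambda,G)=\sup_{\phi\in\mathcal H_\lambda}\ \inf_{\boldsymbol u\in\mathcal{NN}_B}\|\boldsymbol f-\boldsymbol u\|,\qquad \overline{\mathcal E}_B(G)=\sup_{\lambda\ge1}\frac{\mathcal E_B(\lambda,G)}{\lambda}.$$
A superscript indicates the model. An error estimate $C\lambda G^{-s}$ holds for all $\lambda$ exactly when $\overline{\mathcal E}_B(G)\le CG^{-s}$.

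**Definition 2.3** (Covering rank). The rank of a graph is the number of edges in a spanning forest. Let $\rho=\rho(d,N)$ be the least $r$ such that the complete graph $K_d$ is a union of $N$ graphs of rank at most $r$.

**Lemma 2.4.** *We have $1\le\rho\le d-1$, and $\rho=1$ if and only if $N\ge\binom d2$. Moreover,*
$$N\binom{\rho+1}2\ge\binom d2,\qquad \frac d{2\sqrt N}\le\rho\le\frac{2d}{\sqrt N}+1.$$

*Proof.* The graph $K_d$ has rank $d-1$, and a graph of rank $r$ has at most $\binom{r+1}2\le r^2$ edges. This gives everything except the last inequality. For that, split $[d]$ into $s=\lfloor\sqrt N\rfloor+1$ groups of size at most $\lceil d/s\rceil$. The $\binom s2\le N$ cliques on unions of two groups cover $K_d$. ∎

## 3. B-Spline KANs approximation

A hidden node can hold an address, at which each output reads its own table.

**Lemma 3.1** (Address node). *Let $M,A$ be positive integers with $G>2(k+1)A$. Suppose that $a(\boldsymbol x)=\sum_la_l(\lfloor Mx_l\rfloor)$ takes values in $\{0,\dots,A-1\}$ on $[0,1)^d$. Then there are a hidden node $z$ and a set $Z$ of measure at most $CM/G$ with the following property. For every $F:\{0,\dots,A-1\}\to\mathbb R$, some spline $g$ satisfies $\sup|g|\le\max|F|$ and $g(z(\boldsymbol x))=F(a(\boldsymbol x))$ outside $Z$.*

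*Proof.* Let $\psi_l$ be the quasi-interpolant of $t\mapsto(a_l(\lfloor Mt\rfloor)+\frac1{2d})/A$. Let $Z$ consist of the points with a coordinate within $(k+1)/G$ of a multiple of $1/M$. Outside $Z$ we have $z=(a+\frac12)/A$. Take for $g$ the quasi-interpolant of $t\mapsto F(\lfloor At\rfloor)$. It is exact at $(a+\frac12)/A$ because $(k+1)/G<1/(2A)$. ∎

In the proofs of this section we may assume that $G$ is large, since the zero network handles bounded $G$.

**Theorem 3.1** (Upper bounds uniform in $\lambda$). *For every $N\ge1$ and $2\le B\le\infty$,*
$$\overline{\mathcal E}{}^{\rm nor}_B(G)\le CG^{-\alpha/(d-1)}.$$
*If $\rho\ne2$ or $\alpha\le1/2$, then also*
$$\overline{\mathcal E}{}^{\rm sym}_B(G)\le CG^{-\alpha/\rho}.$$

*Proof.* Put $p_l=\lfloor qx_l\rfloor$ for an integer $q$. Given a forest with at most $r$ edges, use the numbers $p_j-p_i+q$ along its edges as the digits of an address in base $2q$. This address has the form required in Lemma 3.1, with $M=q$ and $A=(2q)^r$. It determines $p_j-p_i$ whenever $i$ and $j$ lie in the same component. Take $q\asymp G^{1/r}$ such that the lemma applies.

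For the normalized model, use one spanning tree, so $r=d-1$, and tabulate $f_i(\boldsymbol p/q)$.

For the symmetric model with $\rho\ge2$, use spanning forests of $N$ covering graphs, so $r=\rho$. Assign each edge of $K_d$ to one graph containing it. At node $n$, tabulate the part of $f_i(\boldsymbol p/q)$ that comes from the edges assigned to graph $n$.

All tables are bounded by $2$. Outside the exceptional sets the error is at most $C\lambda q^{-\alpha}$. The exceptional sets contribute at most $C(q/G)^{1/2}\le Cq^{(1-r)/2}$. This is at most $Cq^{-\alpha}$, because $r\ge1+2\alpha$ in the cases considered.

If $\rho=1$, use one node $z=(1+x_j-x_i)/2$ for each pair, and apply Lemma 2.1 to $\pm d^{-1}\phi(|2z-1|)(2z-1)$. ∎

When $\lambda$ is fixed, additional width also helps the normalized model.

**Theorem 3.2** (Upper bound for fixed $\lambda$). *If $2\le N\le2^d$ and $2\le B\le\infty$, then*
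$$\mathcal E_B^{\rm nor}(1,G)\le CG^{-\alpha\log_2N/(18d)}.$$

*Proof.* Let $m=1+\lfloor\log_8N\rfloor\le d$, and split $[d]$ into nonempty groups $J_1,\dots,J_m$ of size at most $2d/m$. Fix an integer $q\ge2$. For $\boldsymbol\ell\in\mathbb Z_{\ge1}^m$, obtain $F_{i,\boldsymbol\ell}$ from $f_i$ by replacing each difference $x_j-x_i$ with $j\in J_s$ by
$$q^{-\ell_s}\big(\lfloor q^{\ell_s}x_j\rfloor-\lfloor q^{\ell_s}x_i\rfloor\big).$$
Put $F_{i,\boldsymbol\ell}=0$ if some $\ell_s=0$, and define
$$\Delta_{i,\boldsymbol\ell}=\sum_{\boldsymbol\epsilon\in\{0,1\}^m}(-1)^{|\boldsymbol\epsilon|}F_{i,\boldsymbol\ell-\boldsymbol\epsilon},$$
where $|\cdot|$ denotes the sum of the entries.

Write $f_i=\sum_sA_s/\sum_sD_s$, where $A_s$ and $D_s$ collect the terms with $j\in J_s$. This quotient is smooth on the box $|A_s|\le2|J_s|$, $|J_s|\le D_s\le2|J_s|$. Passing from level $\ell_s-1\ge1$ to level $\ell_s$ moves $(A_s,D_s)$ by at most $Cq^{-\alpha(\ell_s-1)}$. Hence
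$$|\Delta_{i,\boldsymbol\ell}|\le Cq^{-\alpha(|\boldsymbol\ell|-m)}.$$
The series $\sum_{\boldsymbol\ell}\Delta_{i,\boldsymbol\ell}$ telescopes to $f_i$. Keeping the $\binom{2m-1}m$ terms with $|\boldsymbol\ell|\le2m-1$ leaves an error of at most $Cq^{-\alpha m}$. These terms have all $\ell_s\le m$, and they are bounded by $2$ when $q$ is large.

Use one node for each retained $\boldsymbol\ell$ and each $s_0\in[m]$. Its address lists $\lfloor q^mx_j\rfloor$ for $j\in J_{s_0}$, and $\lfloor q^{\ell_s}x_j\rfloor$ for $j\in J_s$ with $s\ne s_0$. The address determines $\Delta_{i,\boldsymbol\ell}$ for every $i\in J_{s_0}$, and it takes at most $q^{6d}$ values. The number of nodes is $m\binom{2m-1}m\le8^{m-1}\le N$.

Apply Lemma 3.1 with $M=q^m$ and $q\asymp G^{1/(6d)}$. The exceptional sets contribute at most $Cq^{(m-6d)/2}\le Cq^{-m}$. The claim follows from $m\ge\frac13\log_2N$. ∎

For comparison, a third layer restores the univariate order.

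**Proposition 3.1** (Three layers). *For $\phi\in\mathcal H_\lambda$, a KAN of shape $[d,\binom d2,2d,d]$ with unrestricted coefficients approximates $\boldsymbol f^{\rm nor}$ uniformly on the cube within $C\lambda G^{-\alpha}$.*

*Proof.* As in the case $\rho=1$ above, two layers approximate the numerator and denominator of $f_i$ within $C\lambda G^{-\alpha}$. The approximants satisfy $|\tilde A_i|\le2d$ and $\tilde D_i\in[d,2d]$. Let the second hidden layer hold $\tilde D_i$ and $\tilde D_i+\tilde A_i/G$. Choose a spline $g$ on $[d/2,3d]$ within $CG^{-2}$ of the logarithm [1]. Then
$$G\,g(\tilde D_i+\tilde A_i/G)-G\,g(\tilde D_i)=\tilde A_i/\tilde D_i+O(G^{-1}).\qquad∎$$

## 4. Lower bound approximation error

The arguments of this section never use that the inner functions are splines. Constants do not depend on the parameters $q$ and $\delta$ introduced below.

### 4.1. Random influence functions

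For an integer $\nu\ge1$, the numbers $q_l=1+l\nu\,d!$ with $l\in[d]$ are pairwise coprime. Call their product $q$ *admissible*. Consecutive admissible numbers have ratio at most $2^d$, and $q_l\ge cq^{1/d}$.

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. The sets
$$\Omega_{\boldsymbol b}=\{\boldsymbol p\in\mathbb Z_q^d:\ p_l\equiv b_l\pmod{q_l}\text{ for all }l\},\qquad\boldsymbol b\in\prod_l\mathbb Z_{q_l},$$
partition $\mathbb Z_q^d$, and each has $q^{d-1}$ points. On such a set $\Omega$, write $\mu$ for the uniform probability measure, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Omega$ for the inner product and norm of $L^2(\mu)$. For an edge $e=\{i,j\}$ with $i<j$, put $Y_e(\boldsymbol p)=p_j-p_i\bmod q$. For a set $S$ of edges, put $Y_S=(Y_e)_{e\in S}$.

**Lemma 4.1.** *On $\Omega=\Omega_{\boldsymbol b}$ each coordinate takes at most $Cq^{1-1/d}$ values. For every forest $S$, the vector $Y_S$ is uniformly distributed on $\mathbb Z_q^S$.*

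*Proof.* Coordinate $l$ takes $q/q_l$ values. By the Chinese remainder theorem, each coset $\boldsymbol p+\mathbb Z_q(1,\dots,1)$ meets $\Omega$ exactly once. The differences therefore have the same joint law on $\Omega$ as on $\mathbb Z_q^d$. ∎

Put $M=2^{d+1}q$, and place the agents at
$$x_l(\boldsymbol p,\boldsymbol\theta)=\frac{2^lq+p_l+\theta_l}M,\qquad\boldsymbol p\in\mathbb Z_q^d,\quad\boldsymbol\theta\in[0,\tfrac14]^d.\tag{4.1}$$
These points fill disjoint boxes in the cube, of total volume $2^{-d(d+3)}$.

Let $\sigma=(\sigma_e)$ consist of one function $\sigma_e:\mathbb Z_q\to\{0,1\}$ for each edge of $K_d$. For $0<\delta\le1$, define $\phi_\sigma$ at the multiples of $1/M$ by
$$\phi_\sigma\Big(\frac{(2^j-2^i)q+y}M\Big)=1+\delta\sigma_{\{i,j\}}(y\bmod q)\qquad(i<j,\ |y|<q),$$
and by $\phi_\sigma=1$ at all other multiples. The numbers $2^j-2^i$ are distinct and even, so this is unambiguous, and $\phi_\sigma(0)=1$. Make $\phi_\sigma$ constant within $1/(4M)$ of each multiple and linear in between. Then $|\phi_\sigma(s)-\phi_\sigma(t)|\le\delta\min\{1,2M|s-t|\}$, so
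$$\phi_\sigma\in\mathcal H_\lambda\quad\text{with}\quad\lambda=\max\{1,\delta(2M)^\alpha\}.\tag{4.2}$$
Write $\boldsymbol f_\sigma$ for the resulting field. At the point (4.1), the edge $e=\{i,j\}$ has weight
$$w_e:=\phi_\sigma(|x_j-x_i|)=1+\delta\sigma_e(Y_e(\boldsymbol p)).\tag{4.3}$$

**Definition 4.1** (Test). For the symmetric model, a *test* is a set $S$ consisting of one edge $\{i,j\}$ with $i<j$, and its *centre* is $i$. For the normalized model, let $J_0=\{2,\dots,\lfloor d/2\rfloor\}$. A test is then a star $S=\{\{1,j\}:j\in J\}$ with centre $i=1$, where either $J=\{2,\dots,d\}$ or $\emptyset\ne J\subseteq J_0$.

**Lemma 4.2.** *At a point (4.1), regard $f_i$ as a function of the weights $w_e$, with $\phi(0)=1$. There is $\delta_0=\delta_0(d)\in(0,1]$ such that, for every test $S$ with centre $i$, the mixed derivative $\partial_Sf_i$ in the variables $(w_e)_{e\in S}$ satisfies $|\partial_Sf_i|\ge c(d)>0$ whenever all weights lie in $[1,1+\delta_0]$.*

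*Proof.* Points (4.1) satisfy $x_{l+1}-x_l\ge2^{-d-1}$. This settles the symmetric model, where $\partial_Sf_i=(x_j-x_i)/d$.

For the normalized model, let $m=|J|$ and $D=1+\sum_{j\ge2}w_{\{1,j\}}$. Then
$$\partial_Sf_1=\frac{(-1)^{m-1}(m-1)!}{D^m}\sum_{j\in J}(x_j-x_1-f_1).$$
The sum equals $\sum_{j\in J}(x_j-\bar x)+O(\delta_0)$, where $\bar x$ is the mean opinion. For $J=\{2,\dots,d\}$, the main term is $\bar x-x_1\ge c$. For $J\subseteq J_0$, each of its summands is at most $-c$, because $2^{\lfloor d/2\rfloor}+1<(2^{d+1}-2)/d$ for $d\ge4$. Take $\delta_0$ small. ∎

### 4.2. Reduction to a fixed first layer

**Definition 4.2** (Local space). Given a partition of $\Omega$ into *cells*, a *local space* is a direct sum, over the cells, of spaces of dimension at most $k+1$ that consist of functions supported on the respective cell.

Fix $\Omega$ and $\boldsymbol\theta$, and view functions on the cube as functions on $\Omega$ through (4.1). A hidden node $z_n$ partitions $\Omega$ into at most $Q$ cells, according to the knot interval that contains its value. Let $V_n$ be the local space of functions that are polynomials of degree at most $k$ in $z_n$ on each cell. It contains $g_{in}(z_n)$ for every $i$. Let $P_n$ be the orthogonal projector onto $V_n$, and $P_0$ the one onto $V_1+\dots+V_N$.

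**Lemma 4.3** (Number of first layers). *If $G\le q^d$, the first layers can be divided into at most $\exp(Cq^{1-1/d}\log q)$ classes with the following property. Within a class the $N$ partitions are the same, and each of $P_0,\dots,P_N$ varies by at most $q^{-d}$ in operator norm.*

*Proof.* By Lemma 4.1, the values $z_n(\boldsymbol p)$ are linear in $v\le Cq^{1-1/d}$ real variables, namely the values of the inner functions. The partitions are determined by the signs of at most $NQ|\Omega|$ affine functions of these variables. By Lemma 2.2 there are at most $\exp(Cv\log q)$ possibilities. Fix one of them.

Each projector $P$ now projects onto the column space of a matrix $X$ whose entries are polynomials of degree at most $k$ in the variables. We have
$$P=\lim_{t\downarrow0}XX^{\mathsf T}(XX^{\mathsf T}+tI)^{-1}.$$
Put $\zeta=q^{-2d}/3$. For each first layer, choose $t>0$ so that all $N+1$ regularized matrices are entrywise within $\zeta$ of their limits. Their entries lie in $[-1,1]$. They are quotients of polynomials of degree at most $2k|\Omega|$ in $v+1$ variables, with positive denominators.

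Compare every entry with every multiple of $\zeta$ in $[-1,1]$. This amounts to finding the signs of at most $q^C$ polynomials of degree at most $q^C$. By Lemma 2.2 there are at most $\exp(Cv\log q)$ outcomes. For two first layers with the same outcome, corresponding projectors differ entrywise by at most $3\zeta$. In operator norm they differ by at most $3\zeta|\Omega|\le q^{-d}$. ∎

Let the variables $\tau_e(y)$, for edges $e$ and $y\in\mathbb Z_q$, be independent, each distributed as the difference of two independent fair bits. For a test $S$ with $m$ edges, put
$$T_S(\boldsymbol p)=\prod_{e\in S}\tau_e(Y_e(\boldsymbol p)).$$
The products $\prod_{e\in S}\tau_e(y_e)$, indexed by $\boldsymbol y\in\mathbb Z_q^S$, are centred and uncorrelated with variance $2^{-m}$. Hence every fixed $v\in L^2(\mu)$ satisfies
$$\mathbb E\langle T_S,v\rangle^2=2^{-m}\sum_{\boldsymbol y}\langle\mathbf 1_{\{Y_S=\boldsymbol y\}},v\rangle^2.\tag{4.4}$$

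**Proposition 4.1** (Fixed first layer). *For every $\eta>0$ there are $c_\eta\in(0,1]$ and $q_\eta$ with the following property. Let $q\ge q_\eta$ be admissible, $G\le q^d$, $(2M)^{-1}\le\delta\le\delta_0$ and $1\le m\le d-1$. Suppose that*
$$\text{for every }\sigma\text{ there is }\boldsymbol u_\sigma\in\mathcal{NN}_B\text{ with }\|\boldsymbol f_\sigma-\boldsymbol u_\sigma\|\le c_\eta\delta^m.\tag{H}$$
*Then there are a set $\Omega=\Omega_{\boldsymbol b}$ and $N$ partitions of it, each with at most $Q$ cells, such that the following holds. For every test $S$ with $m$ edges there are local spaces $W_1,\dots,W_N$ for these partitions with*
$$\mathbb E\operatorname{dist}(T_S,\mathcal W)^2\le\eta^2,\qquad\mathcal W=\Big\{\sum_nv_n:\ v_n\in W_n,\ \|v_n\|_\Omega\le R\Big\}.\tag{4.5}$$
*Here $R=C_0B\delta^{-m}$, and $C_0$ depends only on $d$.*

Note that the partitions do not depend on $S$.

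*Proof.* **Step 1: choice of the first layer.** Put $\varepsilon=c_\eta\delta^m$ and let $\sigma$ be uniformly distributed. Integrate the squared error over the boxes (4.1) and average over $\sigma$. This gives $\boldsymbol b$ and $\boldsymbol\theta$ with
$$\mathbb E_\sigma\sum_i\|f_{\sigma,i}-u_{\sigma,i}\|_\Omega^2\le C\varepsilon^2.$$
By Markov's inequality, at least half of all $\sigma$ satisfy $\|f_{\sigma,i}-u_{\sigma,i}\|_\Omega\le C\varepsilon$ for every $i$. Among these, a set $\Sigma$ of probability $\beta\ge\exp(-Cq^{1-1/d}\log q)$ has its first layers in one class of Lemma 4.3. Fix a member of this class, with its partitions, spaces $V_n$ and projectors $P_n$.

Let $\mathcal V(r)=\{\sum_nv_n:v_n\in V_n,\ \|v_n\|_\Omega\le r\}$. We claim that
$$\operatorname{dist}(f_{\sigma,i},\mathcal V(B))\le C(\varepsilon+q^{-d})\qquad(\sigma\in\Sigma,\ i\in[d]).\tag{4.6}$$
If $B<\infty$, apply $P_n$ to the $n$-th summand of $u_{\sigma,i}$. This moves the summand by at most $Bq^{-d}$ and leaves its norm at most $B$. If $B=\infty$, apply $P_0$ to $u_{\sigma,i}$, whose norm is at most $2+C\varepsilon$. In both cases (4.6) follows.

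**Step 2: mixed differences.** Given $S$ with centre $i$, fix $(\sigma_e)_{e\notin S}$ so that the corresponding section of $\Sigma$ has probability at least $\beta$. For $e\in S$, draw $\sigma_e$ and $\sigma'_e$ independently and uniformly, and put $\tau_e=\sigma_e-\sigma'_e$. For $I\subseteq S$, obtain $\sigma^I$ from $\sigma$ by using $\sigma'_e$ for $e\in I$. One application of the Cauchy–Schwarz inequality for each edge of $S$ gives the standard box inequality
$$\mathbb P(\sigma^I\in\Sigma\text{ for all }I\subseteq S)\ge\beta^{2^m}.$$
By (4.3),
$$\sum_{I\subseteq S}(-1)^{|I|}f_{\sigma^I,i}(\boldsymbol p)=\delta^m\omega(\boldsymbol p)T_S(\boldsymbol p).$$
Here $\omega(\boldsymbol p)$ is the average of $\partial_Sf_i$ over $(w_e)_{e\in S}\in[1,1+\delta]^S$, with the other weights given by (4.3). The function $\omega$ is not random. By Lemma 4.2 the integrand has constant sign, so $|\omega|\ge c(d)$.

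Put $W_n=\omega^{-1}V_n$, which is again a local space, and $C_0=2^d/c(d)$. By (4.6), the event
$$\mathcal A=\{\tau:\ \operatorname{dist}(T_S,\mathcal W)\le C(\varepsilon+q^{-d})\delta^{-m}\}$$
has probability at least $\beta^{2^m}=\exp(-o(q))$.

**Step 3: concentration.** Let $H$ be the Hamming distance from $(\tau_e(y))_{e\in S,\,y\in\mathbb Z_q}$ to $\mathcal A$. Lemma 2.3 gives $\mathbb P(\mathcal A)\le\exp(-2(\mathbb EH)^2/(mq))$, so $\mathbb EH=o(q)$. Changing $H$ entries of $\tau$ changes $T_S$ by at most $2$, on a set of measure at most $H/q$. Since $q^{-d}\delta^{-m}\le C/q$, we obtain
$$\mathbb E\operatorname{dist}(T_S,\mathcal W)^2\le C(c_\eta+q^{-1})^2+8\,\mathbb EH/q.$$
This is at most $\eta^2$ when $c_\eta$ is small and $q_\eta$ is large. ∎

### 4.3. Interactions visible to a hidden node

We now draw three conclusions about the partitions.

**Lemma 4.4** (Dimension). *If (4.5) holds with $\eta^2\le2^{-m-1}$, then $q^m\le2N(k+1)Q$.*

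*Proof.* By (4.4), Lemma 4.1 and the Cauchy–Schwarz inequality, every unit vector $v$ satisfies $\mathbb E\langle T_S,v\rangle^2\le2^{-m}q^{-m}$. Also $\mathbb E\|T_S\|_\Omega^2=2^{-m}$, and $\sum_nW_n$ has dimension at most $N(k+1)Q$. Hence $\eta^2\ge2^{-m}(1-N(k+1)Q/q^m)$. ∎

**Definition 4.3** (Visibility). Let $L>0$. A test $S$ is *visible* to node $n$ at $\boldsymbol p$ if the cell $\Gamma$ of the $n$-th partition that contains $\boldsymbol p$ satisfies
$$\mu\big(\Gamma\cap\{Y_S=Y_S(\boldsymbol p)\}\big)>\mu(\Gamma)/L.$$
Let $\mathcal G_S$ be the set of points at which $S$ is visible to no node.

Within one cell, $Y_S$ takes at most $L$ values at points where $S$ is visible. Suppose that the union $U$ of tests $S_1,\dots,S_r$ is a forest, and that the $n$-th partition has at most $2Q$ cells. Lemma 4.1 then gives
$$\mu(S_1,\dots,S_r\text{ are all visible to node }n)\le2QL^rq^{-|U|}.\tag{4.7}$$

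**Lemma 4.5** (Tests are mostly visible when $B<\infty$). *Let $B<\infty$ and $\gamma>0$. There are $\eta>0$ and $C_1$ such that (4.5) implies $\mu(\mathcal G_S)<\gamma$ for $L=C_1\delta^{-2m}$.*

*Proof.* Put $\chi=\mathbf 1_{\mathcal G_S}T_S$, and let $\Pi_n$ be the orthogonal projector onto $W_n$. For a unit vector $v$ supported on a cell $\Gamma$, (4.4) and the Cauchy–Schwarz inequality give
$$\mathbb E\langle\chi,v\rangle^2\le\sum_{\boldsymbol y}\mu\big(\mathcal G_S\cap\Gamma\cap\{Y_S=\boldsymbol y\}\big)\,\|v\mathbf 1_{\{Y_S=\boldsymbol y\}}\|_\Omega^2\le\frac{\mu(\Gamma)}L.$$
Summing over an orthonormal basis of $W_n$ adapted to the cells yields $\mathbb E\|\Pi_n\chi\|_\Omega^2\le(k+1)/L$. Since $\|\chi\|_\Omega\le1$,
$$2^{-m}\mu(\mathcal G_S)=\mathbb E\langle\chi,T_S\rangle\le\mathbb E\operatorname{dist}(T_S,\mathcal W)+R\sum_n\mathbb E\|\Pi_n\chi\|_\Omega\le\eta+NC_0B\sqrt{\frac{k+1}{C_1}}.$$
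Choose $\eta$ small and $C_1$ large. ∎

**Lemma 4.6** (Some pair is often invisible). *In the symmetric model, suppose that each partition has at most $2Q$ cells. There is $c_1>0$ such that, if $L\le c_1qQ^{-1/\rho}$, then some edge $e$ satisfies $\mu(\mathcal G_{\{e\}})\ge d^{-2}$.*

*Proof.* Apply (4.7) to the single edges of each forest with $\rho$ edges, and to each node. For small $c_1$, a union bound shows that on at least half of $\Omega$, the edges visible to any one node form a graph of rank at most $\rho-1$. By the definition of $\rho$, these $N$ graphs do not cover $K_d$. Hence $\sum_e\mu(\mathcal G_{\{e\}})\ge1/2$, and there are fewer than $d^2/2$ edges. ∎

### 4.4. Error estimates

All lower bounds are obtained in the same way. Fix $m$ and $\eta$, and let $\delta=\delta_0$ or $\delta=(2M)^{-\alpha}$. Suppose that, for large admissible $q$ with $Q\le q^{d-1}$, hypothesis (H) implies
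$$q\le CQ^\kappa,\qquad\text{where }\kappa\ge1/(d-1).\tag{4.8}$$
Given $G$, take the least admissible $q\ge KQ^\kappa$, with $K$ a large constant. Then $q\asymp G^\kappa$, the side conditions of Proposition 4.1 hold, and (4.8) is violated. So (H) fails, and some $\boldsymbol f_\sigma$ has distance at least $c_\eta\delta^m$ from $\mathcal{NN}_B$. By (4.2),
$$\overline{\mathcal E}_B(G)\ge cG^{-\alpha\kappa}\ \text{ if }\delta=\delta_0,\qquad\mathcal E_B(1,G)\ge cG^{-\alpha m\kappa}\ \text{ if }\delta=(2M)^{-\alpha}.\tag{4.9}$$
In each proof below we therefore assume (H), apply Proposition 4.1, and derive (4.8).

**Theorem 4.1** (Lower bound for the normalized model). *For every $N\ge1$,*
$$\overline{\mathcal E}{}^{\rm nor}_\infty(G)\ge cG^{-\alpha/(d-1)}.$$
*Consequently $\overline{\mathcal E}{}^{\rm nor}_B(G)\asymp G^{-\alpha/(d-1)}$ for all $2\le B\le\infty$.*

*Proof.* Take $\delta=\delta_0$, $m=d-1$, $\eta^2=2^{-d}$ and the test with $J=\{2,\dots,d\}$. Lemma 4.4 gives (4.8) with $\kappa=1/(d-1)$. The matching upper bound is Theorem 3.1. ∎

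**Theorem 4.2** (Lower bound for the symmetric model). *Let $2\le B<\infty$. Then*
$$\overline{\mathcal E}{}^{\rm sym}_B(G)\ge cG^{-\alpha/\rho},$$
*and this order is attained if $\rho\ne2$ or $\alpha\le1/2$. If $\alpha<1/2$, then also*
$$\mathcal E_B^{\rm sym}(1,G)\ge cG^{-\alpha/((1-2\alpha)\rho)}.$$

*Proof.* Take $m=1$, and take $\eta$ and $L=C_1\delta^{-2}$ from Lemma 4.5 with $\gamma=d^{-2}$. Then the conclusion of Lemma 4.6 is false, so $C_1\delta^{-2}>c_1qQ^{-1/\rho}$. For $\delta=\delta_0$ this is (4.8) with $\kappa=1/\rho$. For $\delta=(2M)^{-\alpha}$ it is (4.8) with $\kappa=1/((1-2\alpha)\rho)$. The upper bound is Theorem 3.1. ∎

Large outer splines could cancel one another, and Lemma 4.5 then gives no information. The width needed for the univariate order can still be found exactly.

**Theorem 4.3** (Width threshold with unrestricted coefficients). *We have*
$$\mathcal E_\infty^{\rm sym}(1,G)\ge cG^{-\alpha\kappa},\qquad\kappa=1-\frac{1-1/\rho}N.$$
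*In particular, $\mathcal E_\infty^{\rm sym}(1,G)=O(G^{-\alpha})$ if and only if $N\ge\binom d2$. The same equivalence holds for $\overline{\mathcal E}{}^{\rm sym}_\infty(G)$.*

*Proof.* Take $m=1$, $\delta=(2M)^{-\alpha}$, $\gamma=d^{-2}$ and $\eta^2=\gamma/8$. Since $Q\le|\Omega|$, each partition can be refined into at most $2Q$ cells of measure at most $2/Q$. Restricting functions to the new cells enlarges the local spaces, so (4.5) remains true with $R=\infty$. Put $L=c_1qQ^{-1/\rho}$. Lemma 4.6 gives a test $S=\{e\}$ with $\mu(\mathcal G_S)\ge\gamma$.

Let $v_\tau$ be the orthogonal projection of $T_S$ onto $\sum_nW_n$. Let $\mathcal G$ be the set of $\boldsymbol p\in\mathcal G_S$ with
$$\mathbb E|v_\tau(\boldsymbol p)-T_S(\boldsymbol p)|^2\le1/4.\tag{4.10}$$
By Markov's inequality, $\mu(\mathcal G)\ge\gamma-4\eta^2=\gamma/2$. Each fibre of $Y_e$ has measure $1/q$. Hence at least $\gamma q/4$ values $y$ satisfy $\mu(\mathcal G\cap\{Y_e=y\})\ge\gamma/(4q)$.

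For such a value $y$, every cell meets $\mathcal G\cap\{Y_e=y\}$ in measure at most $2/(QL)$, by Definition 4.3. A greedy choice therefore finds at least
$$\Lambda=\frac{\gamma QL}{8Nq}=cQ^{1-1/\rho}$$
points of this set, no two of which share a cell of any partition.

Now select each cell of each partition independently with probability $\pi=\min\{1,\Lambda^{-1/N}\}$. For each of the values $y$ above, with probability at least $1/2$, one of its chosen points has all its $N$ cells selected. Call such a point $\boldsymbol p_y$, and let $\mathcal Y$ be the set of values for which it exists.

Fix the selection. The vectors $(v(\boldsymbol p_y))_{y\in\mathcal Y}$ with $v\in\sum_nW_n$ form a space $\mathcal U$ whose dimension is at most $k+1$ times the number of selected cells. The vector $(\tau_e(y))_{y\in\mathcal Y}$ is centred with covariance $\frac12I$. Its mean squared Euclidean distance from $\mathcal U$ is therefore $\frac12(|\mathcal Y|-\dim\mathcal U)$. By (4.10), this is at most $|\mathcal Y|/4$. Hence $\dim\mathcal U\ge|\mathcal Y|/2$.

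Averaging over the selection gives $2N(k+1)Q\pi\ge\gamma q/16$. Thus $q\le CQ\Lambda^{-1/N}\le CQ^\kappa$, which is (4.8) because $\kappa\ge1/\rho$.

If $N<\binom d2$, then $\rho\ge2$ and $\kappa\le1-1/(2N)$. If $N\ge\binom d2$, Theorem 3.1 gives the order $\alpha$. ∎

Finally, we show that the exponent in Theorem 3.2 has the right size when $\alpha<1/2$ and the outer splines are bounded.

**Theorem 4.4** (Lower bound for fixed $\lambda$). *Let $\alpha<1/2$, $2\le B<\infty$ and $N\ge2$. There is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\mathcal E_B^{\rm nor}(1,G)\ge cG^{-C_\alpha\log_2N/d}.$$

*Proof.* Take $\delta=(2M)^{-\alpha}$, and note that $|J_0|\ge d/5$.

Suppose first that $\lceil\log_2N\rceil>|J_0|$. Lemma 4.4, with $m=1$, $\eta=1/2$ and $J=\{2\}$, gives (4.8) with $\kappa=1$. The resulting bound $cG^{-\alpha}$ suffices, because $\log_2N\ge d/10$.

Otherwise put $m=\lceil\log_2N\rceil$ and $\xi=\frac12-\alpha$. Identify the $m$-element subsets of $J_0$ with tests. Apply Lemma 4.5 with $\gamma=2^{-d-1}$, so that $L\le Cq^{2\alpha m}$. On at least half of $\Omega$, every one of these tests is visible to some node. At such a point, some node $n$ sees at least a fraction $1/N\ge2^{-m}$ of them.

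Choose a maximal sequence $S_1,\dots,S_r$ of these tests, all visible to $n$, in which each has at least $(1-\xi)m$ elements outside the union of its predecessors. Let $U$ be the union of the sequence. Then $mr\le|U|/(1-\xi)$. By maximality, each of these tests that is visible to $n$ has more than $\xi m$ elements in $U$.

A uniformly random $m$-element subset of $J_0$ has more than $\xi m$ elements in $U$ with probability at most $2^m(|U|/|J_0|)^{\xi m}$. This quantity is therefore at least $2^{-m}$, which gives
$$|U|\ge4^{-1/\xi}d/5.$$

For a fixed node and a fixed sequence satisfying these two bounds on $|U|$, (4.7) shows that the whole sequence is visible on a set of measure at most
$$CQq^{2\alpha mr-|U|}\le CQq^{-\xi|U|}\le CQq^{-c_\alpha d},\qquad c_\alpha=\xi\,4^{-1/\xi}/5.$$
Here we used $1-2\alpha/(1-\xi)=\xi/(1-\xi)\ge\xi$. The number of nodes and sequences is bounded in terms of $d$ and $N$, and these sets cover at least half of $\Omega$. Hence $q^{c_\alpha d}\le CQ$, which is (4.8) with $\kappa=1/(c_\alpha d)$. Now use (4.9) and $m\le2\log_2N$. ∎

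## 5. Examples

### 5.1. The architecture $[d,2d+1,d]$

For the four shapes used in [5], Theorems 4.1 and 4.2 give the following best orders in the estimate $C\lambda G^{-s}$.

| $d$ | 50 | 100 | 200 | 400 |
|---|---|---|---|---|
| Normalized model, $B\le\infty$ | $\alpha/49$ | $\alpha/99$ | $\alpha/199$ | $\alpha/399$ |
| Symmetric model, $B<\infty$ | $\alpha/5$ | $\alpha/7$ | at most $\alpha/10$ | at most $\alpha/14$ |

The inequalities $\rho\ge5,7,10,14$ follow from the edge count in Lemma 2.4. Standard covering designs give equality in the first two cases.

For $d=50$, place the agents on six vertical lines of $\mathbb F_9^2$. The 81 nonvertical lines cover all pairs from different columns. Split each column into three triples and take the three unions of two triples. This gives 99 cliques of size at most 6.

For $d=100$, use eight vertical lines of $\mathbb F_{13}^2$ and the 169 nonvertical lines. Split each column into sets $X_1,X_2,X_3,X_4$ of sizes $3,3,2,5$. Take $X_1\cup X_2\cup X_3$ and the three sets $X_j\cup X_4$ with $j\le3$. This gives 201 cliques of size at most 8.

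### 5.2. Discovery of dynamics

The lower bounds hold for every network in the stated class. They therefore bound the error on the cube of any such network returned by an LMM loss, whatever the step size, the order of the scheme or the amount of data.

They also limit the upper bound of [5, Theorem 2.2]. The component $f_1^{\rm nor}$ is Hölder continuous with constant at most $C\lambda$. By Kolmogorov's theorem [7], it has an exact two-layer representation of width $2d+1$. The proof of Theorem 4.1 uses only this component. Hence an estimate of order $\lambda N(L_Gd+1)G^{-\alpha}$ can hold for these targets only if, for large $G$,
$$L_G\ge cG^{\alpha(d-2)/(d-1)}$$
in the worst case. By Proposition 3.1, a third layer gives the order $\alpha$ with no such factor.

We have not determined whether Theorems 4.2 and 4.4 remain true for $B=\infty$, or whether Theorem 4.4 extends to $\alpha\ge1/2$.
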